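# Safe Global Controller Tuning across Contexts at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual GoSafeOpt (Widmer et al., 2023) safely tunes a controller for user-specified contexts, such as gaits. Its optimality guarantee requires on the order of $|\Theta|^2\beta\gamma/\epsilon^2$ episodes in each context separately. Here $\Theta$ is the parameter set, $\gamma$ is the information gain, and $\beta$ grows like $\sqrt\gamma$. We give a safe algorithm whose cost is shared by all contexts. Its recommendation is $\epsilon$-optimal in all but $\tilde O(|\Theta|(\gamma/\epsilon^2+P))$ episodes in total, where $P$ is a packing number of the backup trajectories. This holds even if no context ever repeats. If the executed controller is scored instead, then $\tilde O(\sqrt{T|\Theta|(\gamma/\epsilon^2+P)})$ of $T$ episodes are suboptimal. We prove that both bounds are optimal in the worst case, up to logarithmic factors. For any single context, the same algorithm needs only $\tilde O(\gamma/\epsilon^2+|\Theta|^2)$ visits.

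## 1 Introduction

The best feedback gains of a legged robot depend on its gait, and trying poor gains can damage the hardware. Widmer et al. [1] address both difficulties by extending GoSafeOpt [2] to contexts. Their method expands a certified set of parameters locally. It also tries uncertified parameters under a monitor that can switch to a backup policy.

Their main theorem guarantees safety. It also guarantees $\epsilon$-optimality in a context $z$ with a discoverable optimum, once the number $n(z)$ of visits among the first $n$ episodes satisfies
$$n(z)\ \ge\ C\,|\Theta|^2\,\beta_n\,\gamma_{n(z)|\mathcal I|}(z)/\epsilon^2,\qquad C=32/\log(1+\sigma^{-2}).\tag{1}$$
As they point out, this result ignores any dependence between contexts. It therefore says nothing about a new gait, although transfer between gaits is a central finding of their experiments.

The obstacle to a shared bound is global exploration. An interrupted trial yields no measurement, so its cost cannot be charged to the information gain. Nor does it show that the same parameter will be interrupted in another context. We therefore draw trials at random and charge only the successful ones. We show that whenever a discoverable parameter is still uncertified and local exploration has stopped, some trial would produce an informative measurement or a new backup.

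Our contributions are: (*i*) a guarantee for any set of contexts, in terms of the complexity of that set; (*ii*) as a special case, an improvement of (1) in which $|\Theta|^2$ is additive and $\beta_n$ is replaced by a polylogarithm; (*iii*) a $\sqrt T$ bound on the number of suboptimal executions; and (*iv*) matching lower bounds. In particular, the correct multiplier of $\gamma/\epsilon^2$ across many contexts is $|\Theta|$.

## 2 Related Work

**Safe exploration.** SafeOpt [3] and its contextual extension [4] explore locally. GoSafe [5] and GoSafeOpt [2] introduced the backup mechanism that we use. Prajapat et al. [6] remove the domain size from the cost of local exploration by counting only uncertain measurements, and we adopt this counting argument. Their bound is of order $\gamma^2/\epsilon^2$ and covers neither user-chosen contexts nor interrupted trials. To our knowledge, (1) is the best available guarantee for global exploration with contexts.

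**Estimation from adaptive data.** Confidence intervals around the posterior mean must in general be inflated by $\sqrt\gamma$ [7, 8]. We avoid this factor with a predictor that may abstain, in the sense of Li et al. [9]. It compares a hierarchy of independent estimators whose higher levels are corrected less often. Such hierarchies are due to Gribelyuk et al. [10, 11], in robust streaming and adaptive data analysis. We prove the kernel version that we need, using the perceptron argument [12] and a description-length bound [13]. This predictor is an auxiliary tool, and our analysis of global exploration uses it as a black box.

**One-sided feedback.** Random trials and the resulting square-root trade-off go back to the apple tasting problem of Helmbold et al. [14]. We show that global safe exploration across contexts has this structure.

## 3 Problem Setting

**Safe learning with contexts.** Let $\Theta$ be a finite parameter set and $\mathcal Z$ an arbitrary context set. In context $z$, we want to maximize $g(\theta,z)$ over *feasible* parameters, meaning those with $q_i(\theta,z)\ge0$ for $i=1,\dots,c$. We write $\mathcal I=\{0,\dots,c\}$, $h(\cdot,\cdot,0)=g$, $h(\cdot,\cdot,i)=q_i$, and $q_{\min}=\min_i q_i$.

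In episode $n$, the user announces $z_n$. The learner recommends a parameter $\hat\theta(z_n)$ and then runs a possibly different one from the initial state $s_0$. It observes the state at $H$ sampling instants and may switch parameters at each of them. A run without a switch is *complete*, and only complete runs return a noisy measurement of $h$. We denote the sampled states of a complete run by $s_t(\theta,z)$, $0\le t<H$.

**Assumptions.** We work in the model of [1, 2], stated precisely in Appendix A. It consists of safe seeds $S_0(z)$, an RKHS norm bound $B$, Lipschitz constants $L_\Theta$ and $L_s$, sub-Gaussian noise, a bound $\Xi$ on the motion between samples, and constraints that are minima along trajectories. A pseudometric $d_{\mathcal Z}$ describes continuity in the context. It may be infinite, in which case it imposes nothing. The user may react to the robot's behavior but does not see the measured values.

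**Discoverability.** In [1], discoverability is defined through the algorithm's own safe sets. We use a definition that depends only on the system. Let $D_\epsilon(z)$ be the smallest set $D\supseteq S_0(z)$ that contains every $\theta$ satisfying one of the following rules.

- **(L)** For every $i\ge1$ there is $\theta'\in D$ with $q_i(\theta',z)-\epsilon\ge L_\Theta\|\theta-\theta'\|$.
- **(G)** For every $t<H$ there are $\theta'\in D$ and $t'<H$ with $q_{\min}(\theta',z)-\epsilon\ge L_s(\|s_t(\theta,z)-s_{t'}(\theta',z)\|+\Xi)$.

These are the local rule and the boundary condition of [2], with slack $\epsilon$. By induction, every parameter that those rules certify from valid confidence intervals lies in $D_0(z)$.

A feasible $\theta$ is *$\epsilon$-optimal* if $g(\theta,z)\ge\max_{\theta'\in D_\epsilon(z)}g(\theta',z)-\epsilon$. If $D_\epsilon(z)$ contains the constrained optimum, this is global $\epsilon$-optimality. An episode is *lost* unless it is a complete run of an $\epsilon$-optimal parameter.

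## 4 Sharing Exploration between Contexts

### 4.1 Complexity Measures

For $U\subseteq\mathcal Z$, let $\gamma_N(U)$ be the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over kernel matrices $K$ of $N$ points in $\Theta\times U\times\mathcal I$, with repetitions allowed.

Call $(\theta,z)$ a *backup pair* if $\theta\in D_\epsilon(z)$, $q_{\min}(\theta,z)\ge\epsilon+L_s\Xi$, and some sampled state $s_t(\theta,z)$ differs from $s_0$. The distance between $u=(\theta,z)$ and $u'=(\theta',z')$ is
$$\operatorname{dist}(u,u')=|q_{\min}(u)-q_{\min}(u')|+d_{\mathcal Z}(z,z')+L_s\max_{t<H}\|s_t(u)-s_t(u')\|.$$
Let $P(U)$ be the largest number of backup pairs with contexts in $U$ and mutual distances greater than $\epsilon/2$.

We always have $P(U)\le|\Theta||U|$. If $\Theta\times U$ is a bounded subset of $\mathbb R^d$ on which dist is at most a constant times the Euclidean distance, then $P(U)=O(\epsilon^{-d})$. The algorithm does not need to know this constant.

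### 4.2 Algorithm

We use a predictor with two operations. A *query* at $x=(\theta,z,i)$ returns either a number or an abstention. A *feed* supplies a fresh measurement at a point where the predictor currently abstains.

**Lemma 1 (Predictor).** *Let $Q\ge T\ge2$, $\epsilon>0$ and $\delta\in(0,1)$. Set*
$$J=\lceil\log_2T\rceil+2,\qquad\Lambda=\log(4J^2Q/\delta),\qquad\beta=2B+4\sqrt\Lambda .$$
*Suppose a client makes at most $Q$ queries and $T$ feeds. Suppose each operation is determined by earlier replies and by randomness independent of the noise in the feeds. Then the predictor of Appendix B.1 has the following properties.*

1. *With probability at least $1-\delta$, all answers are within $\epsilon/4$ of $h$.*
2. *For every $U$, the number $N$ of feeds with context in $U$ satisfies $N\le CJ^3\beta^2\gamma_N(U)/\epsilon^2$.*

To avoid fixing a horizon, let $T_0=0$ and $T_e=2^{2^e}$ for $e\ge1$. In episodes $T_{e-1}<n\le T_e$ we use a fresh predictor with $T=T_e$, $Q=T_e|\Theta||\mathcal I|$ and failure probability $2^{-e}\delta$. Writing $J_e,\beta_e$ for its constants, we define
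$$b_n=C\sum_{e:\,T_{e-1}<n}J_e^3\beta_e^2=O\!\Big(C\log^3(2n)\big(B^2+\log(2n|\Theta||\mathcal I|/\delta)\big)\Big).$$

Every answer $\hat h(x)$ is stored permanently. We set $l=\hat h-\epsilon/4$ and $l_{\min}(\theta,z)=\min_{i\ge1}l(\theta,z,i)$. A parameter is *known* in $z$ if all its $|\mathcal I|$ values there are stored.

The algorithm maintains safe sets $S(z)$, initially $S_0(z)$, and one initially empty backup set $\mathcal B$ shared by all contexts. It has a trial rate $r\in(0,1]$. An episode with context $z$ proceeds as follows.

**Certification.** Query every $(\theta,z,i)$ without a stored value. Add $\theta$ to $S(z)$ if, for every $i\ge1$, some known $\theta'$ satisfies $l(\theta',z,i)\ge L_\Theta\|\theta-\theta'\|$. The choice $\theta'=\theta$ is allowed. For each known $\theta\in S(z)$, add $(\theta,z,s_0)$ to $\mathcal B$. The recommendation $\hat\theta(z)$ maximizes $\hat h(\cdot,z,0)$ over the known members of $S(z)$, and is a seed if there are none.

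**Local safe exploration (LSE).** If some $\theta\in S(z)$ is not known, run it.

**Global exploration (GE).** Otherwise, run $\hat\theta(z)$ with probability $1-r$. With probability $r$, make a *trial*: draw $\theta$ uniformly from $\Theta$ and run it, under the following monitor if $\theta\notin S(z)$. A backup $(\theta',z',s')\in\mathcal B$ *covers* a state $s$ if
$$l_{\min}(\theta',z')\ \ge\ d_{\mathcal Z}(z,z')+L_s(\|s-s'\|+\Xi).\tag{2}$$
At the first uncovered sampled state, the monitor switches permanently to the parameter of a backup that covered the preceding sampled state. If $s_0$ is uncovered, it switches to a seed.

**Update.** After a complete LSE run or trial of $\theta$, add $\theta$ to $S(z)$. If $\theta$ is not known, feed one of its missing coordinates to the predictor. If it is known, *record* $(\theta,z)$ by adding all triples $(\theta,z,s_t(\theta,z))$ to $\mathcal B$.

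### 4.3 Theoretical Results

Call an episode with context $z$ *settled* if, after certification, all members of $S(z)$ are known and $D_\epsilon(z)\subseteq S(z)$.

**Theorem 1.** *Let Assumptions 1–6 hold, and fix $\epsilon>0$, $\delta\in(0,1)$ and $U\subseteq\mathcal Z$. Let $A_n(U)$ be the largest integer $N\le n$ with $N\le b_n\gamma_N(U)/\epsilon^2$, and put*
$$K_n(U)=A_n(U)+\frac{2|\Theta|}{r}\Big(\min\{A_n(U),|\Theta||U|\}+P(U)+\log\tfrac1\delta\Big).$$
*With probability at least $1-2\delta$, both of the following hold.*

1. *(Safety) No constraint is ever violated, and every recommendation is feasible.*
2. *(Optimality) For every $n$, at most $K_n(U)$ of the first $n$ episodes are unsettled and have context in $U$. From the first settled episode with context $z$ onward, $\hat\theta(z)$ is $\epsilon$-optimal.*

The set $U$ is not an input of the algorithm.

**Corollary 1.**

*(a) All contexts. With $r=1$ and probability at least $1-2\delta$, for every $n$, all but $3|\Theta|\big(A_n(\mathcal Z)+P(\mathcal Z)+\log\frac1\delta\big)$ of the first $n$ recommendations are $\epsilon$-optimal.*

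*(b) One context. Fix $z$. With $r=1$ and probability at least $1-2\delta$, the recommendation $\hat\theta(z)$ is $\epsilon$-optimal forever once*
$$n(z)>A_n(\{z\})+4|\Theta|^2+2|\Theta|\log(1/\delta).$$

*(c) Executed controllers. Let $G\ge A_T(\mathcal Z)+P(\mathcal Z)+\log\frac1\delta$ and $r=\min\{1,\sqrt{|\Theta|G/T}\}$. With probability at least $1-3\delta$, at most $5\sqrt{T|\Theta|G}$ of the first $T$ episodes are lost.*

Part (b) is the direct counterpart of (1), while parts (a) and (c) have no counterpart in [1]. As an example, the Matérn rate $\gamma_N=\tilde O(N^{d/(2\nu+d)})$ [15] gives $A_n=\tilde O(\epsilon^{-2-d/\nu})$ for every smoothness $\nu$. If also $P(\mathcal Z)<\infty$, the number of suboptimal recommendations grows only polylogarithmically in $n$, even when every context is new.

## 5 Lower Bounds

A *specification* consists of $\Theta$, $\mathcal Z$, the kernel, the seeds and the constants in the assumptions. A learner is *$\delta$-safe* if it has the safety property of Theorem 1 with probability at least $1-\delta$, for every system and user admissible for the specification.

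**Theorem 2.** *Let $\epsilon\le1/7$. Let $M\ge32$, $N\ge1$ and $T\ge MN$ be integers, and let $\delta\le1/(200T^2)$. In each case below there is a specification with $|\Theta|\le M+2$, $B=2$ and standard Gaussian noise on which every $\delta$-safe learner, over $T$ episodes and in expectation,*

- *makes at least $MN/32$ recommendations that are not $\epsilon$-optimal on some system, and*
- *loses at least $\sqrt{TMN}/32$ episodes on some system.*

*(a) Information gain. Here $N=\lfloor d/(25\epsilon^2)\rfloor$ for any $d\ge25$. The kernel has rank $O(d\log T)$, both systems have $P(\mathcal Z)=0$, and the context sequence is fixed.*

*(b) Backups. Here $N$ is arbitrary. The kernel has rank $O(\log T)$, and both systems have $P(\mathcal Z)\le N+1$.*

A kernel of rank $R$ has $\gamma_T\le\frac R2\log(1+T)$. For $\delta=1/(200T^2)$, we therefore have $A_T(\mathcal Z)+P(\mathcal Z)=\tilde O(N)$ in case (a), and also in case (b) when $N\ge\epsilon^{-2}$. Hence Corollary 1(a) and (c) are tight up to logarithmic factors, in each of the two complexity terms.

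## 6 Conclusion

Safe global exploration can be shared across an unbounded family of contexts. Interrupted trials determine its worst-case cost. They multiply the statistical cost of recommendations by $|\Theta|$, and they force a $\sqrt T$ term when executions are scored.

**Limitations.** Our results concern a modified algorithm, which we have not tested experimentally. The benchmark requires slack $\epsilon$ in the backup rule as well as in the local rule. Contexts chosen directly from the measured values are not covered. The packing number can be large, and Corollary 1(c) needs an upper bound on it to tune $r$. The lower bounds use particular kernels and polynomially small $\delta$. We have not optimized the logarithmic factors.

## Appendix A. Assumptions

The system $\dot s=f(s,\pi_\theta(s,z))$ is deterministic, and $f$ is unknown. Safety means $\bar q_i(s,z)\ge0$ at all times and for all $i$. As in [2], on which the safety proof of [1] rests, $\bar q_i$ does not depend on the active parameter. Let $q_i(\theta,z;s)$ be the infimum of $\bar q_i(\cdot,z)$ along the forward trajectory of $\theta$ started at $s$.

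**Assumption 1.** For each $z$, a non-empty set $S_0(z)$ of feasible parameters is given.

**Assumption 2.** The kernel satisfies $k(x,x)\le1$, and $\|h\|_k\le B$. For known $L_\Theta$, $L_s$ and a known pseudometric $d_{\mathcal Z}$ with values in $[0,\infty]$,
$$|q_i(\theta,z)-q_i(\theta',z)|\le L_\Theta\|\theta-\theta'\|,$$
$$|q_i(\theta,z;s)-q_i(\theta,z';s')|\le d_{\mathcal Z}(z,z')+L_s\|s-s'\|.$$

**Assumption 3.** The measurement noise variables are i.i.d. and $\sigma$-sub-Gaussian.

**Assumption 4.** An episode consists of $H$ sampling intervals. The state is observed exactly at the start of each interval and stays within distance $\Xi$ of that observation throughout the interval.

**Assumption 5.** We have $q_i(\theta,z)=q_i(\theta,z;s_0)$, and this value equals the infimum of $\bar q_i$ over one episode. The second condition is implicit in [1, 2], where a complete trial certifies a parameter.

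**Assumption 6.** The context $z_n$ is a function of the system, of independent randomness, and of earlier contexts, recommendations, applied parameters and trajectories. A prescribed context sequence, as in the input of the algorithm of [1], is a special case.

## Appendix B. Proofs

### B.1 The Predictor

Put $\tau=\epsilon/(4J)$, $\rho=\tau/\beta$ and $a=\tau/(2\rho^2)$. The predictor maintains $J$ datasets, called levels. Let $\mu_j$ and $k_j$ be the current Gaussian process posterior mean and covariance at level $j$, computed with noise variance $\sigma^2$. For $j<J$, it also maintains an initially empty list $\mathcal L_j$ of signed points, which defines
$$e_j(x)=a\sum_{(x',\omega)\in\mathcal L_j}\omega\,\big(k_j(x,x')+k_{j+1}(x,x')\big).$$

- **Query at $x$.** Abstain if $k_j(x,x)>\rho^2$ for some $j$. Otherwise, for each $j<J$, make *corrections*: while $|\mu_{j+1}(x)-\mu_j(x)-e_j(x)|>\tau$, append $x$ to $\mathcal L_j$ with the sign of this difference. Then answer $\mu_1(x)+\sum_{j<J}e_j(x)$.
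- **Feed at $x$.** Add the measurement to the first level $j$ with $k_j(x,x)>\rho^2$.

### B.2 Proof of Lemma 1

**Number of feeds.** If $\rho\ge1$, there are no feeds. Otherwise, consider the $N_j$ points with context in $U$ that are fed to level $j$. Each has posterior variance greater than $\rho^2$ given the earlier ones, because discarding other data only increases variance. The chain rule for determinants and concavity of the logarithm give
$$2\gamma_N(U)\ge N_j\log(1+\rho^2\sigma^{-2})\ge N_j\rho^2\log(1+\sigma^{-2}).$$
Summing over $j$ proves property 2.

**A feature representation.** The level of a feed is determined before its noise is drawn. We may therefore draw an i.i.d. table $(\eta_{j,m})$ in advance and use $\eta_{j,m}$ for the $m$-th feed at level $j$.

Let $\phi$ be the feature map into the RKHS $\mathcal H$. For a list of points $\mathcal D=(x_m)$, define
$$V_{\mathcal D}=I+\sigma^{-2}\sum_m\phi(x_m)\otimes\phi(x_m).$$
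The posterior covariance is $k_{\mathcal D}(x,x')=\langle\phi(x),V_{\mathcal D}^{-1}\phi(x')\rangle$. Put
$$\psi_{\mathcal D}(x)=\Big(V_{\mathcal D}^{-1}\phi(x),\ \big(k_{\mathcal D}(x,x_m)/\sigma\big)_{m\le|\mathcal D|},0,0,\dots\Big)\in\mathcal H\oplus\ell^2 .$$
If $\mathcal D$ is a prefix of $\mathcal D'$, then
$$\langle\psi_{\mathcal D}(x),\psi_{\mathcal D'}(x')\rangle=\langle\phi(x),V_{\mathcal D}^{-1}V_{\mathcal D}V_{\mathcal D'}^{-1}\phi(x')\rangle=k_{\mathcal D'}(x,x').\tag{3}$$
Let $\mathcal D_j$ be the current list of points at level $j$, and let $\zeta_j=(-h,(\eta_{j,m}/\sigma)_{m\le T})$. The ridge regression formula gives
$$\mu_j(x)-h(x)=\langle\psi_{\mathcal D_j}(x),\zeta_j\rangle.\tag{4}$$

**Corrections require a large deviation.** Fix $j<J$. Write $\Psi(x)=(-\psi_{\mathcal D_j}(x),\psi_{\mathcal D_{j+1}}(x))$ and $\zeta=(\zeta_j,\zeta_{j+1})$. Let $W_j$ be the sum of $\omega\Psi(x)$ over the corrections in $\mathcal L_j$, each evaluated with the datasets at the time of that correction. By (3) and (4),
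$$\mu_{j+1}(x)-\mu_j(x)-e_j(x)=\langle\Psi(x),\zeta-aW_j\rangle .$$
Just before a correction we thus have $\omega\langle\Psi,\zeta-aW_j\rangle>\tau$ and $\|\Psi\|^2\le2\rho^2$. The correction increases $\|W_j\|^2$ by $2\omega\langle\Psi,W_j\rangle+\|\Psi\|^2$. Summing over $c_j\ge1$ corrections gives
$$\langle W_j,\zeta\rangle>c_j\tau+\frac a2\|W_j\|^2-ac_j\rho^2=\frac{c_j\tau}2+\frac a2\|W_j\|^2\ge\beta\sqrt{c_j/2}\,\|W_j\|.$$
The two copies of $h$ in $\zeta$ contribute at most $\sqrt2B\|W_j\|$. Hence the noise part $\zeta^\circ$ of $\zeta$ satisfies
$$\langle W_j,\zeta^\circ\rangle>\sqrt{8\Lambda c_j}\,\|W_j\|.\tag{5}$$
By Cauchy–Schwarz, $8\Lambda c_j$ is less than the sum of $(\eta/\sigma)^2$ over the measurements at levels $j$ and $j+1$. In particular, all correction loops terminate.

From now on, $c_j$ denotes the final count. Put $C_j=\sum_{j\le j'<J}c_{j'}$, so that $C_J=0$. Except with probability $4Te^{-\Lambda}$, the first $T$ entries in rows 1 and 2 of the table all satisfy $(\eta/\sigma)^2\le2\Lambda$. Since there are at most $T$ feeds, this implies $c_1\le T/4$.

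**Replaying the interaction.** Fix $2\le j\le J$. Condition on the client's randomness and on rows $1,\dots,j-1$ of the table. A *script* is a finite sequence of triples, each consisting of a query index, a level in $\{j-1,\dots,J-1\}$, and a sign. There are at most $(2JQ)^K$ scripts of length $K$.

Each script defines a replay of the interaction. Lists below level $j-1$ are updated by the true rule, which uses only $\mu_1,\dots,\mu_{j-1}$. The other lists are updated as the script prescribes, ignoring entries that do not refer to an answered query.

Abstentions and covariances depend only on the locations of feeds. Answers depend only on $\mu_1$, the covariances and the lists. The replay is therefore determined without rows $j,\dots,J$. By induction over the operations, the true script, which has length $C_{j-1}$, reproduces the true interaction.

**The counts decay.** Suppose $j<J$. Consider a script of length $K$ whose replay makes $c>K/4$ corrections at level $j$. Its vector $W_j$ is fixed under our conditioning, while $\zeta^\circ$ has independent 1-sub-Gaussian entries. So (5) holds for this vector with probability at most $e^{-4\Lambda c}\le e^{-\Lambda K}$. A union bound gives
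$$\Pr(c_j>C_{j-1}/4)\le\sum_{K\ge1}(2JQe^{-\Lambda})^K\le4JQe^{-\Lambda}.$$
Exclude these events for $2\le j<J$. If $C_{j+1}\le C_j/2$, then $C_j\le C_{j-1}/4+C_j/2$, and hence $C_j\le C_{j-1}/2$. Backward induction from $C_J=0$ gives this inequality for every $j\ge2$.

It follows that $C_1\le T/4+C_1/2$, so $C_1\le T/2$. Therefore $C_{J-1}\le2^{-(J-2)}T/2<1$, and level $J-1$ is never corrected.

**Accuracy.** The true interaction thus equals the replay for $j=J$ with the empty script, and that replay is independent of row $J$. Apply (4) and the sub-Gaussian tail bound to its answered queries. Except with probability $2Qe^{-\Lambda}$, all of them satisfy
$$|\mu_J(x)-h(x)|\le\rho(B+\sqrt{2\Lambda})\le\tau.$$
By telescoping, each true answer is within $(J-1)\tau$ of $\mu_J(x)$. It is therefore within $J\tau=\epsilon/4$ of $h(x)$. The total failure probability is at most
$$\big(4T+4J(J-2)Q+2Q\big)e^{-\Lambda}\le4J^2Qe^{-\Lambda}=\delta.\qquad\blacksquare$$

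### B.3 Proof of Theorem 1

An episode makes at most $|\Theta||\mathcal I|$ queries and one feed. Measurements influence the algorithm only through the predictor's replies. By Assumption 6, the algorithm, system and user together form a client as in Lemma 1, conditionally on everything before the current predictor was started.

By a union bound over the predictors, there is an event $\mathcal E$ of probability at least $1-\delta$ on which all stored values satisfy
$$h-\epsilon/2\le l\le h.\tag{6}$$
Summing property 2 over the predictors shows that the first $n$ episodes contain at most $A_n(U)$ feeds with context in $U$.

**Safety.** Work on $\mathcal E$. Seeds are feasible. Parameters added during certification are feasible by (6) and Lipschitz continuity.

Suppose $(\theta',z',s')$ covers $s$, and let $\|\tilde s-s\|\le\Xi$. Since $s'$ lies on the trajectory of $(\theta',z')$, we have $q_i(\theta',z';s')\ge q_i(\theta',z')$. Assumption 2, (2) and (6) then give
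$$\bar q_i(\tilde s,z)\ge q_i(\theta',z;\tilde s)\ge q_i(\theta',z')-d_{\mathcal Z}(z,z')-L_s(\|s-s'\|+\Xi)\ge0.\tag{7}$$
So the interval following a covered state is safe, and switching to $\theta'$ at its end is safe forever. Every monitored run is therefore safe. If it is complete, its parameter is feasible by Assumption 5. Hence $S(z)$ contains only feasible parameters, which covers all other runs and all recommendations.

**Useful trials.** Consider an episode with context $z$ in which LSE is not invoked. Call a parameter $\theta$ *useful* in either of two cases:

- **(i)** $\theta\notin S(z)$, it is not known, and its trial would be complete.
- **(ii)** $\theta\in S(z)$, and $(\theta,z)$ is a backup pair at distance greater than $\epsilon/2$ from every recorded pair.

We claim that on $\mathcal E$, a useful parameter exists whenever this episode is unsettled.

All members of $S(z)$ are known, so $D'=D_\epsilon(z)\cap S(z)$ is a proper subset of $D_\epsilon(z)$. It contains $S_0(z)$. By minimality of $D_\epsilon(z)$, some $\theta\notin S(z)$ satisfies (L) or (G) with witnesses in $D'$. Under (L), certification would have added $\theta$, by (6). So (G) holds.

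If one of the witnesses is useful of type (ii), the claim follows. Suppose none is. Fix $t<H$ with witness $(\theta',t')$, and put $u'=(\theta',z)$.

If all sampled states of $u'$ equal $s_0$, then $(\theta',z,s_0)\in\mathcal B$ covers $s_t(\theta,z)$, by (G) and (6). Otherwise $u'$ is a backup pair, so some recorded pair $u''=(\theta'',z'')$ has $\operatorname{dist}(u',u'')\le\epsilon/2$. Then
$$\begin{aligned}
l_{\min}(u'')&\ge q_{\min}(u')-|q_{\min}(u')-q_{\min}(u'')|-\epsilon/2\\
&\ge q_{\min}(u')-\epsilon+d_{\mathcal Z}(z,z'')+L_s\|s_{t'}(u')-s_{t'}(u'')\|\\
&\ge d_{\mathcal Z}(z,z'')+L_s\big(\|s_t(\theta,z)-s_{t'}(u'')\|+\Xi\big).
\end{aligned}$$
Thus every $s_t(\theta,z)$ is covered, and the trial of $\theta$ would be complete.

Finally, apply the first two inequalities of (7) to the witnesses in (G). Together with Assumption 5, they give $q_{\min}(\theta,z)\ge\epsilon$. If $\theta$ were known, it would have certified itself by (6). So $\theta$ is not known and is useful of type (i). This proves the claim.

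**Counting.** Let $I_n$ indicate that $z_n\in U$, LSE is not invoked, and a useful parameter exists. Let $X_n\le I_n$ indicate that, in addition, a trial of a useful parameter is made.

A trial of type (i) causes a feed and adds a new member to $S(z_n)$. A trial of type (ii) records a backup pair at distance greater than $\epsilon/2$ from all earlier recorded pairs. Consequently,
$$\sum_{m\le n}X_m\le\min\{A_n(U),|\Theta||U|\}+P(U).\tag{8}$$

Put $p=r/|\Theta|$. The indicator $I_n$ is determined before the random draws of episode $n$. Given the past, $X_n=1$ with probability at least $pI_n$. Since $1-e^{-1}\ge1/2$, the process $\exp\big(\sum_{m\le n}(pI_m/2-X_m)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{m\le n}I_m\le\frac2p\Big(\sum_{m\le n}X_m+\log\frac1\delta\Big)\quad\text{for all }n.\tag{9}$$

On $\mathcal E$, an unsettled episode with context in $U$ either invokes LSE, and thus causes a feed, or has $I_n=1$. The bound on feeds, (8) and (9) show that there are at most $K_n(U)$ such episodes.

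From a settled episode with context $z$ onward, all of $D_\epsilon(z)$ remains known and in $S(z)$. Stored objective values have error at most $\epsilon/4$, so $\hat\theta(z)$ remains $\epsilon$-optimal. $\blacksquare$

**Proof of Corollary 1.** Part (a) takes $U=\mathcal Z$. Part (b) takes $U=\{z\}$ and uses $P(\{z\})\le|\Theta|$.

Part (c) is trivial if $T<|\Theta|G$, so suppose $T\ge|\Theta|G$. A lost episode is either unsettled or a trial. By a Chernoff bound, there are at most $2rT+\log(1/\delta)$ trials with probability at least $1-\delta$. The number of lost episodes is then at most $G+2|\Theta|G/r+2rT\le5\sqrt{T|\Theta|G}$. $\blacksquare$

### B.4 Proof of Theorem 2

**Common setup.** In case (b), set $d=25$. Choose unit vectors $v_1,\dots,v_T$ in dimension $\lceil4d\log T\rceil$ with $|\langle v_m,v_n\rangle|\le d^{-1/2}$ for $m\ne n$. They exist by Hoeffding's inequality and a union bound, applied to normalized random sign vectors.

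The state lies in $[0,\infty)$ and starts at $0$. An episode has $H=2$ intervals of unit length. Parameters are distinct integers, and $\Xi=1$, $L_s=4\epsilon$, $L_\Theta=8\epsilon$. The control input is $(\theta,z)$, and the unknown dynamics determine the resulting speed. A parameter is *fast* in a context if it moves at constant speed 1 there.

Each context $z$ is assigned one of the vectors, denoted by $v_z$. Define
$$F(z)=4\epsilon+\langle w,v_z\rangle,\qquad w\in\{0,-5\epsilon v_1,\dots,-5\epsilon v_T\}.$$
For $w=-5\epsilon v_n$, we have $F(z)=-\epsilon$ if $v_z=v_n$, and $F(z)\in[3\epsilon,5\epsilon]$ otherwise.

There is one constraint. In both constructions it equals $7\epsilon$ for seeds and $F(z)$ for the other parameters. The objective is a known function $g(\theta)\in[0,1]$. We use the linear kernel with features

- $(0,g(\theta))/\sqrt2$ for the objective,
- $(0,7\epsilon)/\sqrt2$ for the constraint at seeds, and
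- $(v_z,4\epsilon)/\sqrt2$ for the constraint elsewhere.

Then $h$ has weight vector $\sqrt2(w,1)$, whose norm is at most 2.

The hard systems have $w=0$ and random dynamics. Independently, each index $n\le T$ is *lucky* with probability $\lambda$. For a lucky index, one uniformly chosen parameter in $\{1,\dots,M\}$ is the *needle*.

**Construction (a).** Let $\mathcal Z=\{1,\dots,T\}$ and $z_n=n$, with $d_{\mathcal Z}=\infty$ between distinct contexts. The only seed is $0$, which stays at rest and has $g=0$. Parameters $1,\dots,M$ have $g=1$. They are fast, except for the needle, which has speed $1/2$. Set
$$\bar q(s,z)=\max\{F(z),\,7\epsilon-4\epsilon s\}.\tag{10}$$
Then $q(0,z;s)=\bar q(s,z)$, and $q(\theta,z;s)=F(z)$ for $\theta\neq0$. A fast parameter attains $F(z)$ within the episode. The needle does so whenever $F(z)\ge3\epsilon$. The assumptions therefore hold for $w=0$. They also hold for $w=-5\epsilon v_n$, provided context $n$ has no needle.

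The needle satisfies (G) with witness $0$, because $6\epsilon\ge4\epsilon(1/2+1)$. For $w=0$ there are no backup pairs, since the seed stays at rest and all other parameters have margin $4\epsilon<5\epsilon$.

**Construction (b).** Contexts are pairs $(j,n)$ of a *type* $j\le N+1$ and an index $n\le T$. They are assigned the vector $v_j$. The distance $d_{\mathcal Z}$ is zero within a type and infinite between types.

The seeds are $0,\dots,M$, with $g(0)=1/2$ and $g=0$ for the others. They stay at rest, except for the needle, which has speed $1/2$ when $s<1/2$ and rests otherwise. Parameter $M+1$ is fast and has $g=1$. Set
$$\bar q(s,z)=\max\{F(z),\,7\epsilon-4\epsilon(s-\tfrac12)_+\}.$$
Every seed, including the needle, has $q(\theta,z;s)=\bar q(s,z)$, while $q(M+1,z;s)=F(z)$. So the assumptions hold for $w=0$. They also hold for $w=-5\epsilon v_j$ if type $j$ has no needles and uses (10) instead.

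In a lucky context, $M+1$ satisfies (G) with the needle as witness. For $w=0$, the backup pairs are the needles, and those of one type are at distance zero. Hence $P(\mathcal Z)\le N+1$.

In episode $n$, the user presents $(j,n)$. The type $j$ starts at 1 and increases after each episode in which the needle was applied, up to $N+1$.

**Probes, hits and gambles.** In both constructions, an episode is a *probe* if it applies a parameter from $\{1,\dots,M\}$, and a *hit* if it applies the needle. It is a *gamble* if it recommends a parameter with $g=1$ or completes a run of a fast parameter. Three facts follow.

1. A lucky episode without a gamble has a recommendation that is not $\epsilon$-optimal.
2. An episode that is lucky or a probe is lost, unless it is a hit or a gamble.
3. Given the past, a probe is a hit with probability at most $2\lambda/M$.

For the third fact, consider the run that the learner would make if the current context had no needle. This run is independent of the needle and applies at most two parameters. The true run agrees with it until the needle is applied.

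We claim that with probability at least $7/8$, no episode preceded by at most $N$ hits is a gamble.

*Case (a).* Condition on the needles. Let $E_n$ be the event that the first gamble occurs in episode $n$, after at most $N$ hits. Removing the needle from context $n$ can only enlarge $E_n$, so remove it. Let $\Pr_0$ and $\Pr_1$ be the resulting laws under $w=0$ and $w=-5\epsilon v_n$. Safety gives $\Pr_1(E_n)\le\delta$.

Let $\Delta_m$ be the difference between the two means of the constraint measurement in episode $m<n$, with $\Delta_m=0$ if there is no measurement. On $E_n$, only hits have $\Delta_m\ne0$, so $\sum\Delta_m^2\le25\epsilon^2N/d\le1$.

The likelihood ratio of the history before episode $n$ is $R=\exp(\sum\Delta_m\xi_m-\frac12\sum\Delta_m^2)$, where the $\xi_m$ are the standard Gaussian noises under $\Pr_1$. The variable $R^2\exp(-\sum\Delta_m^2)$ has mean 1 under $\Pr_1$, so $\mathbb E_1[R^2\mathbf 1_{E_n}]\le e$. By Cauchy–Schwarz,
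$$\Pr\nolimits_0(E_n)=\mathbb E_1[R\mathbf 1_{E_n}]\le\sqrt{e\delta}.$$
Summing over $n$ gives at most $T\sqrt{e\delta}\le1/8$.

*Case (b).* Suppose the first gamble occurs in type $j$, with no hit in an earlier episode of that type. Until then, only seeds have been measured. With the same noise and randomness, the learner therefore behaves identically on the system with $w=-5\epsilon v_j$ described above. There the gamble breaches safety, so this event has probability at most $\delta$. Summing over types gives at most $(N+1)\delta\le1/8$. This proves the claim.

**Recommendations.** Take $\lambda=1$. By fact 3, the first $\lfloor MN/4\rfloor$ episodes contain at most $N/2$ hits in expectation. By Markov's inequality and the claim, they contain no gamble with probability at least $3/8$. By fact 1, the expected number of recommendations that are not $\epsilon$-optimal is at least $\frac38\lfloor MN/4\rfloor\ge MN/32$.

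**Lost episodes.** Put $b=\sqrt{TMN}$, so that $32N\le b\le T$, and take $\lambda=b/T$. The first $\lfloor b/8\rfloor$ probes contain at most $N/4$ hits in expectation, and hence at most $N$ hits with probability at least $3/4$. By Chebyshev's inequality, at least $b/2$ indices are lucky with probability at least $1-4/b\ge7/8$. These two events and the event in the claim hold together with probability at least $1/2$.

Suppose they do, and apply fact 2. If there are at least $\lfloor b/8\rfloor$ probes, all but at most $N$ of the first $\lfloor b/8\rfloor$ are lost. Otherwise there are at most $N$ hits and no gambles in total, so at least $b/2-N$ episodes are lost. In both cases, at least $\lfloor b/8\rfloor-N\ge b/16$ episodes are lost. The expectation is therefore at least $b/32$.

Both bounds are averages over the needles, so each is attained by some fixed system. $\blacksquare$
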